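# The cost of minimizing robust CVaR estimates under heavy tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators of the conditional value-at-risk (CVaR) are cheap to evaluate, but composing one with a convex loss usually destroys convexity. We ask whether a better-designed estimator could avoid this. For every $K$, we determine up to a universal constant the smallest confidence radius, under a second moment bound, of any estimator that can be minimized by solving $K$ adaptively chosen convex programs. At risk level $\alpha$, sample size $n$ and confidence $1-\delta$, the radius is $\alpha^{-1}\sqrt{K/n}\,\delta^{-1/(2K)}$ for small $K$, and a sub-Gaussian radius takes $\delta^{-\Theta(1)}$ programs. The optimum is attained by the smallest of several subsample CVaRs. Permutation-invariant estimators are far more expensive: for large $n$, a sub-Gaussian radius takes $n^{\Theta(\log(1/\delta))}$ programs.

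## 1 Introduction

Consider a learner who chooses a parameter $w\in\mathcal W$ and incurs a loss $\ell(w;Z)\ge0$ that is convex in $w$. A risk-averse learner judges $X=\ell(w;Z)$ by its CVaR at level $\alpha\in(0,1]$,

$$C_\alpha=\min_{v\in\mathbb R}\Big\{v+\frac1\alpha\,\mathbf E[X-v]_+\Big\}.\tag{1}$$

The case $\alpha=1$ is the ordinary risk. When $X$ may be heavy-tailed, the empirical version of (1) is unreliable. A natural remedy is to take a robust estimator $T$ and solve

$$\min_{w\in\mathcal W}\;T\big(\ell(w;Z_1),\dots,\ell(w;Z_n)\big).\tag{2}$$

Holland and Haress [12, Sec. 2.3] consider this approach and set it aside. Their estimators can be evaluated quickly, but they need not make (2) convex. They therefore use them only to validate candidates produced by stochastic gradient descent.

That observation concerns particular estimators, none of which was designed to be minimized. It leaves open whether the difficulty comes from their design or from the statistical guarantee itself. We ask: *if we may design $T$ freely, and can afford $K$ convex programs to solve (2), how accurate can $T$ be?*

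**Our contributions.**

- We find the optimal confidence radius for every budget $K$, up to a universal constant (Theorem 3). The lower bound assumes nothing about the form of $T$. It holds even if the second moment is known and (2) is solved only to within the statistical error.
- We give an estimator that attains this radius and can be minimized exactly by $K$ parallel empirical CVaR problems (Algorithms 1 and 2, Theorem 2).
- We show that permutation invariance makes the cost grow as a power of $n$, and we determine the exponent asymptotically (Theorem 4).

**Review of related work.** Catoni [6] and Devroye et al. [10] study the deviations achievable in mean estimation, and Bartl and Eckstein [2] do so for CVaR. Brownlees et al. [5] analyze the statistical behaviour of (2) for Catoni's estimator, and Lecué et al. [14] for median-of-means. Mulumudi et al. [16] analyze a median-of-means CVaR objective, and note that their procedure is not implementable in high dimension.

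Hardness results are known for specific robust estimators [3], for regression with bounded losses [21], and in robust multivariate mean estimation [13]. In risk management, Cont et al. [7] show that subadditivity conflicts with qualitative robustness; see also [19]. Aichele et al. [1] characterize coherent estimators, all of which fall under our case $K=1$. To our knowledge, no earlier work derives the cost of (2) from a deviation bound alone, or determines the trade-off between the two.

Several ingredients below are borrowed. The resisting-oracle method is due to Nemirovski and Yudin [17], and hiding a sparse set from an oracle is familiar from submodular optimization [20]. Taking a minimum of independent estimates to remove one-sided errors is the idea of the count-min sketch [8]. Our family of subsamples is a standard Turán-type covering design.

## 2 Theoretical analysis

Section 2.1 defines accuracy and cost. Section 2.2 constructs the estimators, and Section 2.3 proves that they are optimal. The lemmas are proved in the appendix.

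### 2.1 Preliminaries

Write $[n]=\{1,\dots,n\}$, and let $\mathbf 1_S$ be the indicator vector of a set $S$. Vector inequalities are coordinatewise, and $c,C$ denote positive universal constants. For $X\ge0$, the value-at-risk is $V_\beta=\inf\{v\ge0:\mathbf P(X\le v)\ge1-\beta\}$, which is zero for $\beta\ge1$. The minimum in (1) is attained at $V_\alpha$ [18]. In particular,

$$\mathbf P(X>0)\le\alpha\quad\Longrightarrow\quad C_\alpha=\mathbf EX/\alpha.\tag{3}$$

**Accuracy.** An estimator is a measurable map $T:\mathbb R_+^n\to\mathbb R$, which may depend on $\alpha$ and $\delta$. Put

$$L=\log\frac1\delta,\qquad \varepsilon=\frac1\alpha\sqrt{\frac{BL}{n}},\qquad m=\frac{L}{\log B}.$$

We call $T$ *$B$-accurate* if

$$\mathbf P\{|T(X_1,\dots,X_n)-C_\alpha|>\varepsilon\}\le\delta$$

for independent copies of every $X\ge0$ with $\mathbf EX^2\le1$. Thus $B$ is the factor by which the sample size is inflated relative to a sub-Gaussian bound. In Section 2.3 we assume the following.

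> **A1.** $\delta\le1/100$, $B\ge3$, and $\alpha n\ge2000\,BL$.

Up to constants, this is the whole range of interest for $B$. If $BL\ge\alpha n$, then $T\equiv0$ is $B$-accurate. In the other direction, take $p=L/(2n)$. The all-zero sample has probability above $\delta$ under both $X=0$ and $X=p^{-1/2}\mathrm{Bernoulli}(p)$, which forces $B\ge1/8$.

**Cost.** An *instance* consists of a known compact convex set $\mathcal W\subset\mathbb R^d$, for any $d$, and unknown convex Lipschitz functions $\ell=(\ell_1,\dots,\ell_n)$ that are non-negative on $\mathcal W$.

A *program* is a convex function $G:\mathbb R^d\times\mathbb R^n\to\mathbb R$ that is non-decreasing in its last $n$ coordinates. Given $G$, a solver returns a minimizer $w$ of $G(w,\ell(w))$ over $\mathcal W$, together with $\ell(w)$ and a subgradient of each $\ell_i$ at $w$. Programs include weighted and regularized empirical risk or CVaR minimization, and proximal steps. Taking $G=\|w-w_0\|$ gives a first-order query at $w_0$.

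A *procedure* submits programs deterministically and adaptively, and outputs one of the returned points, $\hat w$. Any other output can be accommodated with one more program. We say that $T$ has *cost at most $K$* if some procedure using $K$ programs guarantees

$$T(\ell(\hat w))\le\inf_{w\in\mathcal W}T(\ell(w))+\varepsilon$$

for every instance and all valid answers. Computation between programs is free. Randomized procedures are treated in Remark 12.

**Standard inequalities.** We use the following facts.

- *Chernoff.* A sum $S$ of independent $[0,1]$-valued variables with mean $\mu$ satisfies $\mathbf P(S\le\mu/2)\le e^{-\mu/8}$ and $\mathbf P(S\ge(1+\eta)\mu)\le e^{-\eta^2\mu/3}$ for $0\le\eta\le1$.
- *Maurer* [15]. If the $W_i\ge0$ are independent, $\sum\mathbf EW_i^2\le v$ and $S=\sum(W_i-\mathbf EW_i)$, then $\mathbf P(S\le-x)\le e^{-x^2/(2v)}$ for $x>0$.
- *Bennett* [4, Thm. 2.9]. If in addition $W_i\le\theta$, then $\mathbf P(S\ge x)\le(ev/(\theta x))^{x/\theta}$.
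- *Harris* [11]. Increasing events of independent Bernoulli variables satisfy $\mathbf P(\bigcap_j A_j)\ge\prod_j\mathbf P(A_j)$.

### 2.2 Robust estimation with few convex pieces

For $I\subseteq[n]$, the empirical CVaR on $I$ is

$$\widehat C_I(x)=\min_{v}\Big\{v+\frac1{\alpha|I|}\sum_{i\in I}[x_i-v]_+\Big\}=\max\Big\{\sum_{i\in I}q_ix_i:\ \sum_{i\in I}q_i=1,\ 0\le q_i\le\frac1{\alpha|I|}\Big\}.\tag{4}$$

It is convex and non-decreasing, so it is a program. Heavy tails can make it much too large, but rarely much too small. We measure the scale by

$$s^2=\mathbf E[X-V_{2\alpha}]_+^2\le\mathbf EX^2.$$

**Lemma 1 (Lower deviations).** *If $|I|=r$, $\tau>0$ and $\alpha r\ge4\tau$, then with probability at least $1-3e^{-\tau}$,*

$$\widehat C_I\ge C_\alpha-\frac s\alpha\sqrt{\frac{10\tau}{r}}.$$

This suggests taking a minimum over subsamples. Each should be large, and at least one should avoid the outliers.

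> **Algorithm 1: the estimator $T_{g,t}$.**
>
> **inputs:** $x\in\mathbb R_+^n$ and integers $g,t\ge1$.
>
> 1. Form $g$ groups of $2t-1$ blocks each. The blocks are disjoint subsets of $[n]$ of size $\lfloor n/(g(2t-1))\rfloor$.
> 2. Let $\mathcal I$ consist of all unions of $t$ blocks from one group, so that $|\mathcal I|=g\binom{2t-1}{t}\le g4^{t-1}$.
>
> **return:** $T_{g,t}(x)=\min_{I\in\mathcal I}\widehat C_I(x)$.

We also use a permutation-invariant counterpart, $T_k^{\rm trim}=\min_{|I|=n-k+1}\widehat C_I$, which deletes the $k-1$ largest observations.

**Theorem 2.** *Let $X\ge0$ have a finite second moment.*

*(a) Put $\tau=\log(6|\mathcal I|/\delta)$ and assume $\alpha n\ge16g\tau$. With probability at least $1-\delta$,*

$$-s\sqrt{40g\tau}\;\le\;\alpha\sqrt n\,(T_{g,t}-C_\alpha)\;\le\;4s\sqrt{gt}\,(2/\delta)^{1/(2gt)}.$$

*(b) Put $\tau=\log(12\cdot2^k/\delta)$ and assume $\alpha n\ge16\tau$. With probability at least $1-\delta$,*

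$$-s\sqrt{40\tau}\;\le\;\alpha\sqrt n\,(T_k^{\rm trim}-C_\alpha)\;\le\;s\sqrt{ek}\,(4/\delta)^{1/(2k)}.$$

*Proof of Theorem 2.* Let $Y_i=[X_i-V_\alpha]_+$, so that $\mathbf EY_i^2\le s^2$. Choosing $v=V_\alpha$ in (4) gives

$$\alpha(\widehat C_I-C_\alpha)\le\frac1{|I|}\sum_{i\in I}Y_i-\mathbf EY_1.\tag{5}$$

This settles both upper bounds if $s=0$, so in proving them we assume $s>0$.

(a) Since $|\mathcal I|\ge2^{t-1}$, the assumption gives $n\ge2gt$. Blocks therefore have size at least $n/(4gt)$, and each $I\in\mathcal I$ has size at least $n/(4g)$. By Lemma 1 and a union bound, the lower bound fails with probability at most $\delta/2$.

Call a block *bad* if its average of the $Y_i$ exceeds $\mathbf EY_1+4s\sqrt{gt/n}\,(2/\delta)^{1/(2gt)}$. By Chebyshev's inequality, this has probability at most $\pi=\frac14(\delta/2)^{1/(gt)}$. By (5), the upper bound can fail only if every group has at least $t$ bad blocks. That event has probability at most $(4^t\pi^t)^g=\delta/2$.

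(b) Let $\theta=s\sqrt{en/k}\,(4/\delta)^{1/(2k)}$. The probability that at least $k$ of the $Y_i$ exceed $\theta$ is at most $(ens^2/(k\theta^2))^k=\delta/4$. Bennett's inequality gives the same bound for the event $\sum_i\min(Y_i,\theta)\ge n\mathbf EY_1+k\theta$. Outside these two events, the $n-k+1$ smallest $Y_i$ have average at most $\mathbf EY_1+k\theta/n$. Now (5) gives the upper bound.

For the lower bound, let $r=\lfloor(n-k+1)/2\rfloor\ge n/4$, and let $J$ index the $2r$ smallest observations. Then $\widehat C_J\le T_k^{\rm trim}$. For each $H\subset J$ of size $r$, the first formula in (4) gives

$$\widehat C_J\ge\tfrac12\big(\widehat C_H+\widehat C_{J\setminus H}\big).$$

So if the lower bound fails, at least $\frac12\binom{2r}{r}$ sets of size $r$ violate the bound of Lemma 1. By Markov's inequality, this has probability at most

$$6e^{-\tau}\binom nr\Big/\binom{2r}{r}\le6e^{-\tau}\,2^{n-2r}\le\delta/2.\qquad∎$$

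#### 2.2.1 Comparison with earlier error bounds

With $g=1$ and $t=\lceil L\rceil$, Theorem 2(a) gives the radius $Cs\alpha^{-1}\sqrt{L/n}$. Under the assumptions of [12, Thm. 3], the Cauchy–Schwarz inequality shows that $s^2$ is at most $4/3$ times the variance factor $\sigma_\alpha^2$ used there. Building the estimator from convex pieces thus loses at most a constant against that bound. It does take $\delta^{-\Theta(1)}$ pieces, and we now show that this is unavoidable.

### 2.3 Minimizing CVaR estimates

For $T_{g,t}$, problem (2) is solved exactly by exchanging two minima. The same method works for $T_k^{\rm trim}$.

> **Algorithm 2: exact minimization.**
>
> 1. For each $I\in\mathcal I$, in parallel, compute $w_I\in\arg\min_{w\in\mathcal W}\widehat C_I(\ell(w))$.
>
> **return:** the $w_I$ with the smallest training value $\widehat C_I(\ell(w_I))$.

Let $k_0=L/\log L$. For an integer $K\ge1$, define $\Psi=\Psi(K)>1$ by

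$$\Psi=\frac KL\,\delta^{-1/K}\quad\text{if }K\le k_0,\qquad\qquad\Psi\log\Psi=\frac{L}{\log(eK/k_0)}\quad\text{if }K>k_0.$$

**Theorem 3.** *Assume A1 and let $K\ge1$.*

*(a) If a $B$-accurate estimator has cost at most $K$, then $B\ge c\,\Psi(K)$.*

*(b) If $B\ge10^4\,\Psi(K)$, then some $T_{g,t}$ with $|\mathcal I|\le K$ is $B$-accurate.*

Once $\alpha n\ge CL\Psi(K)$, the optimal radius is therefore of order $\alpha^{-1}\sqrt{L\Psi(K)/n}$. The table lists some cases, with $a$ fixed.

| Budget $K$ | Order of the optimal $\alpha\sqrt n\,\varepsilon$ |
|---|---|
| $K\le L/\log L$ | $\sqrt K\,\delta^{-1/(2K)}$ |
| $L^a$, $a>1$ | $L/\log L$ |
| $\exp(L^a)$, $0<a<1$ | $L^{1-a/2}/\sqrt{\log L}$ |
| $\delta^{-a}$, $a>0$ | $\sqrt L$ |

These budgets do not depend on $n$, but $T_{g,t}$ depends on an arbitrary partition of the data. Call $T$ *symmetric* if it is invariant under permutations of its arguments.

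**Theorem 4.** *For each $\eta\in(0,1)$ there is a constant $B_\eta$ such that, under A1 with $B\ge B_\eta$, the least cost $K_{\rm sym}$ of a symmetric $B$-accurate estimator satisfies*

$$\Big(\frac{\alpha n}{2000\,BL}\Big)^{\lfloor(1-\eta)m\rfloor}\le K_{\rm sym}\le\binom{n}{\lfloor(1+\eta)m\rfloor}.$$

Increasing $B$ relaxes both accuracy and tolerance. Hence every symmetric sub-Gaussian estimator costs at least $(c\alpha n/L)^{\lfloor cL\rfloor}$, where $c$ depends on its sub-Gaussian constant. For $\alpha=1$ this includes Catoni's estimator. The gap is already present at small budgets. For fixed $K$ and small $\delta$, the radius that $T_{K,1}$ achieves with $K$ programs takes order $n^{K-1}$ programs under symmetry.

**Remark 5 (Scope).** The lower bounds use accuracy only for finitely supported laws with $\mathbf P(X>0)\le\alpha/3$. On such laws, the threshold in Algorithm 1 of [12] is zero except with probability $e^{-c\alpha n}$, and that estimator reduces to its robust mean subroutine. The bounds therefore cover it, although its guarantee is stated for continuous laws. They are black-box, worst-case bounds for problem (2). They do not restrict learners that avoid (2), such as Algorithm 2 of [12]. ∎

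The lower bounds rest on a tension within the deviation guarantee. An accurate estimator must respond to many moderate losses, yet ignore a few very large ones. Call $y\in\mathbb R_+^n$ *low* if $T(y)\le2\varepsilon$. Call it *high* if $y\ge x$ for some $x\in\mathbb R_+^n$ with $T(x)\ge5\varepsilon$. The next lemma says that each program can rule out only one half-space of low points.

**Lemma 6 (One half-space per program).** *Let $T$ have cost at most $K$. Let $\Phi$ be a polytope of affine functions on $\mathbb R^n$, and put $h(w)=\max_{\phi\in\Phi}[\phi(w)]_+$. Suppose that $w+h(w)\mathbf 1$ is high for all $w\in\mathbb R_+^n$. Then for each $M>0$ there are $\phi_1,\dots,\phi_K\in\Phi$ such that every low $y\in[0,M]^n$ has $\phi_j(y)>0$ for some $j$.*

In Lemmas 7, 9, 10 and 11, we assume A1 and let $T$ be $B$-accurate with cost at most $K$. Put $N=288BL$. The following reduction removes $T$ from the problem.

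**Lemma 7 (Reduction to weighted averages).** *Let $\xi\ge0$ take finitely many values, with $\mathbf E\xi\le1/12$ and $\mathbf E\xi^2\le1/2$. There exist $r\le N$ and probability vectors $a^1,\dots,a^K\in[0,1/L]^r$ such that independent copies of $\xi$ satisfy*

$$\mathbf P\Big\{\sum_{i=1}^ra^j_i\xi_i\ge1\text{ for all }j\in[K]\Big\}\le4\delta.$$

It remains to choose $\xi$ so that any $K$ averages are simultaneously large with appreciable probability. Let $\mathbf P_q$ be the law of a subset of $[r]$ that contains each element independently with probability $q$.

**Lemma 8 (Change of rate).** *If $0<\pi\le q<1$ and $\mathbf P_q(\mathcal U)\ge e^{-z}$, then*

$$-\log\mathbf P_\pi(\mathcal U)\le(2qr+z)\log(eq/\pi).$$

**Lemma 9 (Small budgets).** *If $K\le L$, then $BL\ge cK\delta^{-1/K}$.*

**Lemma 10 (Large budgets).** *If $m\ge CB$, then $K\ge c\,m\exp(cm/B)$.*

For symmetric estimators, the outliers can be hidden among $\alpha n$ coordinates instead of $N$.

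**Lemma 11 (Symmetric estimators).** *Suppose also that $T$ is symmetric. Let the integers $1\le j\le k\le L$ satisfy $j\le k/2+1$ and $(15000\,BLk/j^2)^k\le1/\delta$. Then*

$$K\ge\Big(\frac{\alpha n}{2000\,BL}\Big)^{k-j+1}.$$

*Proof of Theorem 3.* For $K>k_0$, write $\kappa=\log(eK/k_0)>1$. Then $\Psi\log\Psi=L/\kappa$, and so $\Psi\le L$.

(a) For $K\le k_0$, this is Lemma 9. Let $K>k_0$, and suppose that $B\le\Psi/A$ for a large constant $A$. Then $m\ge k_0$ and $m/B=L/(B\log B)\ge A\kappa$. Lemma 10 gives $K\ge ck_0e^{cA\kappa}$. For $A$ large enough, this exceeds $k_0e^{\kappa-1}=K$, a contradiction.

(b) We may take $B=10^4\Psi$. By Theorem 2(a), it suffices to find $g,t$ with $|\mathcal I|\le K$ and

$$40g\tau\le BL,\qquad16gt\,(2/\delta)^{1/(gt)}\le BL.\tag{6}$$

The first inequality and A1 also give $\alpha n\ge16g\tau$.

If $t=1$ and $g\le L$, then $\tau\le2L$, and (6) holds whenever $BL\ge80g\max(L,e^{L/g})$. This covers two cases.

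- For $K\le k_0$, take $g=K$ and note that $e^{L/K}\ge L$.
- For $K>k_0$ and $\kappa<7$, take $g=\lceil k_0\rceil\le K$. Then $e^{L/g}\le L$ and $g\le2k_0\le14\Psi$.

In the remaining case $\kappa\ge7$, take

$$k=\lceil2m\rceil,\qquad g=\min\{k,\lfloor B/120\rfloor\},\qquad t=\lceil k/g\rceil.$$

Since $B\ge10^4$ and $L\ge\log100$, we have $k\le gt\le2k\le L$. Hence $\tau\le\log6+L\log4+L\le3L$, which gives the first part of (6). The second part follows from $(2/\delta)^{1/(gt)}\le2\sqrt B$.

It remains to count the programs. Either $t=1$, or $k>g\ge B/240$ and $k\le4m$. In both cases $t-1\le960m/B$. Next, $m/B\le10^{-4}\kappa$, and $L\le\kappa B^2$ gives $m/k_0=\log L/\log B\le2+\log\kappa$. Therefore

$$|\mathcal I|\le k\,4^{t-1}\le k_0(5+2\log\kappa)e^{\kappa/2}\le k_0e^{\kappa-1}=K.\qquad∎$$

*Proof of Theorem 4.* For the upper bound, use $T_k^{\rm trim}$ with $k=\lfloor(1+\eta)m\rfloor+1$, which costs at most $\binom n{k-1}$. For $B\ge10^4$, we have $k\le L/2$ and $\tau\le2L$ in Theorem 2(b). Moreover,

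$$ek(4/\delta)^{1/k}\le2eL\,B^{1/(1+\eta)}.$$

So this estimator is $B$-accurate once $B\ge B_\eta$.

For the lower bound, take $k=\lfloor(1-\eta/2)m\rfloor$ and $j=\lceil\eta k/2\rceil$. If $k=0$, there is nothing to prove. Otherwise, since $z\mapsto z\log(A/z)$ increases on $(0,A/e]$,

$$k\log\frac{15000\,BLk}{j^2}\le k\log\frac{60000\,BL}{\eta^2k}\le\Big(1-\frac\eta2\Big)m\log\frac{120000\,B\log B}{\eta^2}\le L$$

for $B\ge B_\eta$. Lemma 11 applies, and its integer exponent satisfies $k-j+1>(1-\eta/2)k>(1-\eta)m-1$. ∎

## 3 Future directions

Our constants are far from optimized, and we have not run experiments. Theorem 3 determines the radius only up to a constant, so the exact power of $1/\delta$ needed for a given sub-Gaussian constant remains open. The hard instances have dimension growing with the sample, and it would be useful to know how the trade-off changes when the dimension is fixed. Other natural extensions are moments of order below two, and the exact radius for randomized procedures with small budgets.

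## A Technical appendix

*Proof of Lemma 1.* Write $X_i=V_{1-U_i}$ with the $U_i$ independent and uniform on $(0,1)$. Put

$$W_i=(X_i-V_{2\alpha})\mathbf 1\{U_i>1-\alpha\}\ge0,\qquad\mu=\mathbf EW_1.$$

Then $C_\alpha=V_{2\alpha}+\mu/\alpha$, $\mathbf EW_1^2\le s^2$ and $\mu\le s\sqrt\alpha$. Let $\eta=\sqrt{3\tau/(\alpha r)}\le1$. By the Maurer and Chernoff inequalities, each of the following fails with probability at most $e^{-\tau}$:

- the average $\overline W$ over $I$ is at least $\mu-s\sqrt{2\tau/r}$;
- at most $(1+\eta)\alpha r$ indices have $U_i>1-\alpha$;
- at least $\alpha r$ indices have $X_i\ge V_{2\alpha}$, which is automatic if $\alpha\ge1/2$.

Suppose all three hold. In (4), give weight $1/((1+\eta)\alpha r)$ to each index with $U_i>1-\alpha$. The third event lets us place the remaining weight on indices with $X_i\ge V_{2\alpha}$. Thus

$$\alpha(\widehat C_I-V_{2\alpha})\ge\frac{\overline W}{1+\eta}\ge\mu-\eta\mu-s\sqrt{\frac{2\tau}r}\ge\mu-(\sqrt3+\sqrt2)\,s\sqrt{\frac\tau r}.$$

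Finally, $\sqrt3+\sqrt2\le\sqrt{10}$. ∎

*Proof of Lemma 6.* **Step 1: finite cost forces near-monotonicity.** We claim that $x\le y$ implies $T(y)\ge T(x)-\varepsilon$.

Run the procedure on the probability simplex in $\mathbb R^{K+1}$ with $\ell\equiv x$ and zero subgradients. Each returned point has at most one coordinate above $1/2$. So some index $i$ has $w_i\le1/2$ at all $K$ returned points. Consider the instance

$$\ell'(w)=x+(y-x)[2w_i-1]_+.$$

It dominates $\ell$ and agrees with it at the returned points, so all the answers are valid for $\ell'$. The output has value $T(x)$, while $\ell'(e_i)=y$. This proves the claim. In particular, high points have $T\ge4\varepsilon$.

**Step 2: one affine function certifies each answer.** Run the procedure on $\mathcal W=[0,M]^n$ with $\ell(w)=w+h(w)\mathbf 1$. Let $G$ be the $j$th program and $w^j$ a solution. Put $\Gamma(w,z)=G(w,w+z\mathbf 1)$, which is convex and non-decreasing in $z$.

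The pair $(w^j,h(w^j))$ minimizes $\Gamma$ on $\mathcal W\times\mathbb R$ subject to finitely many linear constraints: $z\ge0$, and $z\ge\phi(w)$ for the vertices $\phi$ of $\Phi$. Lagrange multipliers therefore exist. Average the constraints with weights proportional to the multipliers, or pick any active constraint if all multipliers vanish. This gives a single constraint $z\ge\psi_j(w)$ under which the pair remains optimal. It satisfies

$$\psi_j(w^j)=h(w^j),\qquad\psi_j=\lambda_j\phi_j\ \text{ for some }\lambda_j\in[0,1],\ \phi_j\in\Phi.$$

Answer with $w^j$, $\ell(w^j)$ and the subgradients $e_i+\nabla\psi_j$. This answer remains valid if $h$ is replaced by any convex $h'$ with $\psi_j\le h'\le h$.

**Step 3: change the instance.** Take $h'=\max\{0,\phi_1,\dots,\phi_K\}$. The whole run is valid for $\ell'(w)=w+h'(w)\mathbf 1$, and its output has $T\ge4\varepsilon$. If a low $y\in\mathcal W$ had $\phi_j(y)\le0$ for all $j$, then $\ell'(y)=y$. The output would then be suboptimal by at least $2\varepsilon$, a contradiction. ∎

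In the remaining proofs, put $p=36BL/n$ and $u=p^{-1/2}$. Then $pu=\sqrt p=6\alpha\varepsilon$, and A1 gives $2p\le\alpha/3$.

*Proof of Lemma 7.* Let $R\subseteq[n]$ contain each index independently with probability $2p$. With independent fair bits $\beta_i$, put

$$X_i=u\beta_i\mathbf 1\{i\in R\},\qquad Y_i=u\xi_i\mathbf 1\{i\in R\}.$$

Both are i.i.d. samples with second moment at most one. By (3), the first has CVaR $6\varepsilon$ and the second has CVaR $12\varepsilon\,\mathbf E\xi\le\varepsilon$. So the vector $X$ is high and the vector $Y$ is low, each with probability at least $1-\delta$. Three applications of Markov's inequality let us fix $R$ such that

$$|R|\le8np=N,\qquad\mathbf P(X\text{ not high}\mid R)\le4\delta,\qquad\mathbf P(Y\text{ not low}\mid R)\le4\delta.$$

Let $E\subseteq R$ have $|E|<L$. Given $R$, the vector $X$ vanishes on $E$ with probability $2^{-|E|}>2^{-L}\ge4\delta$, where we used $\delta\le1/100$. Some such realization is high, and hence $u\mathbf 1_{R\setminus E}$ is high. The zero vector is not high, because $T(0)\le\varepsilon$. It follows that $|R|\ge\lceil L\rceil$.

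Let $\Phi$ consist of the functions $u-\langle a,w\rangle$, where $a$ is a probability vector on $R$ with entries at most $1/\lceil L\rceil$. For $w\ge0$, the point $x=w+h(w)\mathbf 1$ satisfies $\langle a,x\rangle\ge u$ for all such $a$. At most $\lceil L\rceil-1<L$ of its coordinates in $R$ are therefore below $u$, so $x$ is high.

Apply Lemma 6 with a cube containing all values of $Y$. We obtain $a^1,\dots,a^K$ such that $Y$ is not low whenever $\langle a^j,Y\rangle\ge u$ for all $j$. This event has conditional probability at most $4\delta$, which is the claim with $r=|R|$. ∎

*Proof of Lemma 8.* Let $\bar s=\mathbf E_q[\,|S|\mid\mathcal U\,]$. By Jensen's inequality,

$$\bar s\le\log\mathbf E_q[e^{|S|}\mid\mathcal U]\le(e-1)qr+z.$$

Every set satisfies $\mathbf P_\pi(S)\ge(\pi/q)^{|S|}\mathbf P_q(S)$. A second use of Jensen's inequality gives $\mathbf P_\pi(\mathcal U)\ge e^{-z}(\pi/q)^{\bar s}$, and the claim follows. ∎

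*Proof of Lemma 9.* We use outliers of many sizes. Let $M$ be a power of two with $N/K\le M<2N/K$, and note that $M\ge288$. For integers $l$ with $M_l=2^lM\ge1$, put

$$\mu_l=\frac{2^{-|l|/2}}6,\qquad\nu_l=\frac{\mu_lM_l}2,\qquad\pi_l=\frac{\mu_l}{12M_l^2}.$$

Then $\sum_l\mu_l<1$ and $\nu_l\pi_l=4^{-\max(l,0)}/(864M)$.

Only finitely many levels have $\nu_l\le N$. Let $\xi=\max_lM_l\beta_l$ over these levels, with independent $\beta_l\sim\mathrm{Bernoulli}(\pi_l)$. Since $\mathbf E\xi\le\mathbf E\xi^2\le1/12$, Lemma 7 applies and provides $a^1,\dots,a^K$.

For each $j$, the bands $\{i:1/M_l\le a_i^j<2/M_l\}$ partition the support of $a^j$. Choose a band $A_j$ with mass at least $\mu_l$, and call $l$ the level of $j$. Then $\nu_l\le|A_j|\le N$. Let $k_l$ be the number of indices $j$ of level $l$.

Let $S_l$ be the set of $i\in[r]$ whose copy of $\beta_l$ equals one. Let $\mathcal U_l$ be the event that $S_l$ meets every $A_j$ of level $l$. These events are independent, and together they imply $\sum_ia_i^j\xi_i\ge1$ for all $j$. Hence

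$$\log\frac1{4\delta}\le\sum_l-\log\mathbf P(\mathcal U_l).\tag{7}$$

We bound the summands in two ways. First, $S_l$ meets a given $A_j$ of level $l$ with probability at least $\nu_l\pi_l/2$. By Harris's inequality,

$$-\log\mathbf P(\mathcal U_l)\le k_l\log\frac2{\nu_l\pi_l}.\tag{8}$$

Second, for $l\ge1$ the sets $A_j$ are large, so one outlier can serve several of them. Take $q=l/\nu_l=12l\,2^{-l/2}/M$, which lies in $[\pi_l,1)$. Harris's inequality gives

$$\mathbf P_q(\mathcal U_l)\ge(1-e^{-l})^K\ge\exp(-2Ke^{-l}).$$

Since $2qN+2Ke^{-l}\le26l\,2^{-l/2}K$, Lemma 8 yields

$$-\log\mathbf P(\mathcal U_l)\le26l\,2^{-l/2}K\log\frac{el}{\nu_l\pi_l}.\tag{9}$$

The logarithms on the right of (8) and (9) are at most $\log(2400M)+\max(l,0)\log8$. For each $l\ge1$, use the bound with the smaller prefactor. Then (7) gives

$$\log\frac1{4\delta}\le K\log(2400M)+26K\log8\sum_{l\ge1}l^22^{-l/2}\le K\log(CM).$$

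As $M<576BL/K$, the lemma follows. ∎

*Proof of Lemma 10.* Put $q=c_0/(B\log B)$ and $C_0=2+\log(8e/c_0)$, where $c_0\in(0,1/3)$ is a constant with $576c_0C_0\le1/4$. Then

$$\log(8e/q)\le C_0\log B,\qquad2qN\,C_0\log B\le L/4.\tag{10}$$

Apply Lemma 7 to $\xi=(2/q)\,\mathrm{Bernoulli}(\pi)$ with $\pi=q^2/8$. The increasing event

$$\mathcal U=\Big\{S:\ \sum_{i\in S}a_i^j\ge q/2\text{ for all }j\Big\}$$

then has $\mathbf P_\pi(\mathcal U)\le4\delta\le e^{-L/2}$.

Under $\mathbf P_q$, the variable $L\sum_{i\in S}a_i^j$ is a sum of independent $[0,1]$-valued terms with mean $qL=c_0m/B$. Assume that $m\ge8B/c_0$. The Chernoff and Harris inequalities give

$$\mathbf P_q(\mathcal U)\ge(1-e^{-qL/8})^K\ge\exp(-2Ke^{-qL/8}).$$

By Lemma 8 and (10), $L/2\le L/4+2Ke^{-qL/8}C_0\log B$. Rearranging,

$$K\ge\frac m{8C_0}\exp\Big(\frac{c_0m}{8B}\Big).\qquad∎$$

*Proof of Lemma 11.* Let $R=[\lceil\alpha n\rceil]$ and $N_1=\lceil216BL\rceil\le217BL$.

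**Step 1: high points.** We claim that $x\ge0$ is high whenever

$$\sum_{i\in R}\min(x_i,u)\ge N_1u.\tag{11}$$

By lowering and sorting coordinates, we may assume that $x$ is non-increasing, supported on $R$, bounded by $u$, and has sum $216BLu=6npu$. Set $x_i=0$ for $i>n$. Let $J_1,\dots,J_n$ be independent and uniform on $[6n]$, and put $X_i=x_{J_i}$. Then

$$\mathbf EX_1=pu,\qquad\mathbf EX_1^2\le1,\qquad\mathbf P(X_1>0)\le\alpha/3.$$

So $T(X)\ge5\varepsilon$ with probability at least $1-\delta$.

We now use a crude form of Daniels' inequality [9]. For $l\ge1$, the probability that more than $l$ of the $J_i$ lie in $[l]$ is at most $(l/6)^{l+1}/(l+1)!\le2^{-l-1}$. With probability at least $1/2$, this happens for no $l$. In that case the non-increasing rearrangement of $X$ is at most $x$. Some realization of $X$ has both properties, and symmetry shows that $x$ is high.

**Step 2: the affine functions.** Let $\Phi$ consist of

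$$\phi_b(w)=\frac{N_1u-\langle b,w\rangle}{|R|-N_1},\qquad b\in[0,1]^R,\quad\sum_{i\in R}b_i=|R|-N_1.$$

For $w\ge0$, the point $x=w+h(w)\mathbf 1$ has $\langle b,x\rangle\ge N_1u$ for all such $b$. So its coordinates in $R$, other than the $N_1$ largest, sum to at least $N_1u$. Either the $N_1$ largest are all at least $u$, or all the others are below $u$. In both cases (11) holds, so Lemma 6 applies.

**Step 3: low points.** Let $M=2N_1u/j$ and $\pi=M^{-2}\le p/36$. The law $M\cdot\mathrm{Bernoulli}(\pi)$ has second moment one and CVaR at most $\varepsilon$. Also $j^2/(5300BL)\le n\pi\le k/2$. A sample from this law has exactly $k$ nonzero entries with probability at least

$$(n\pi/k)^ke^{-2n\pi}\ge\Big(\frac{n\pi}{ek}\Big)^k>\Big(\frac{j^2}{15000\,BLk}\Big)^k\ge\delta.$$

One such sample is therefore low. By symmetry, $M\mathbf 1_S$ is low for every $S$ of size $k$.

**Step 4: counting.** For each $b$, the set $D=\{i\in R:b_i<1/2\}$ has at most $2N_1$ elements. If $S\subseteq R$ has at least $j$ elements outside $D$, then $\phi_b(M\mathbf 1_S)\le0$. For a uniformly random $S\subseteq R$ of size $k$, it follows that

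$$\mathbf P\{\phi_b(M\mathbf 1_S)>0\}\le2^k\Big(\frac{2N_1}{|R|}\Big)^{k-j+1}\le\Big(\frac{2000\,BL}{\alpha n}\Big)^{k-j+1},$$

where we used $k\le2(k-j+1)$. By Lemma 6, some $K$ events of this form cover all choices of $S$. ∎

**Remark 12 (Randomized procedures).** Suppose a randomized procedure succeeds with probability at least $1/2$ on every instance. Step 1 of Lemma 6 still holds, using $2K+1$ coordinates and a uniformly random hidden index.

In Step 3, associate with each $y$ the function $h_y$ given by the maximum of zero and all $\phi\in\Phi$ with $\phi(y)\le0$. This instance does not depend on the run. Let its solver give the answer from Step 2 whenever that answer is valid. For any random $y$, we obtain

$$\tfrac12\le\mathbf P(y\text{ not low})+K\sup_{\phi\in\Phi}\mathbf P\{\phi(y)>0\}.$$

The lower bound of Theorem 4 thus loses only a factor of two.

In the setting of Lemma 10, take $y=(2u/q)\mathbf 1_S$ with $S\sim\mathbf P_q$ on the set $R$ from Lemma 7. Lemma 8 and (10) bound the first term by $e^{-m/(4C_0)}$, and Chernoff's inequality bounds the supremum by $e^{-c_0m/(8B)}$. Hence $K\ge ce^{cm/B}$, and a sub-Gaussian radius still takes $\delta^{-\Omega(1)}$ programs. ∎
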